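\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypo}{Hypothesis}[section]
\numberwithin{equation}{section}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ua}{\underline{a}}
\newcommand{\Rset}{\mathbb{R}}

\title{Optimal control of membrane filtration with a mixture of foulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize the net production of a filtration membrane over a finite horizon when the deposit contains any number of foulants, possibly a continuum. The foulants attach in fixed proportions, and backwashing removes each of them at its own first-order rate. A zero rate represents irreversible fouling. We make monotonicity and convexity hypotheses on the nonlinear laws, which hold for those of Benyahia \emph{et al.} and of Cogan and Chellam. We prove that, from every initial state, every optimal relaxed control has at most three arcs: a bang arc, a singular arc that never saturates, and a final filtration that starts on an explicit switching surface. This structure was known for a single foulant. For an initially clean membrane and at least two distinct rates, we show without the convexity hypothesis that the optimal control is unique and that the flux never increases. In that case the arithmetic mean of the rates determines the horizon beyond which backwashing pays, and their harmonic mean determines the long-run production rate.
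\end{abstract}

\section{Introduction}

A filtration membrane retains part of the matter carried by the feed, and the resulting deposit lowers its permeability. Backwashing restores some of it, at the price of time and of fluid that has already been filtered. The operator has to decide when to backwash and how much.

In \cite{K19}, Kalboussi, Rapaport, Bayen, Ben Amar, Ellouze and Harmand solved this problem when fouling is described by one number, the mass of a removable cake. Their optimal trajectories go as fast as possible towards a singular level, stay there if time permits, and end with a filtration phase. They also found a switching curve, and a dispersal curve from which two controls are optimal. The same approach was applied to other operating conditions in \cite{K18,A20}, again with a scalar state.

Real deposits have several components. Some come off at once, others need long backwashes, and the matter lodged in the pores, which is neglected in \cite{K19}, may never come off. Two membranes with the same flux can then respond very differently to cleaning. Cogan \emph{et al.} \cite{C16} studied optimal backwashing for a particular model with irreversible attachment, and Sun \emph{et al.} \cite{SKC} considered several species of particles from the point of view of filter design. We know of no result on the structure of optimal backwashing for a general mixture.

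In the present work, each foulant has its own detachment rate, and the distribution of the rates is any compactly supported probability measure with positive mean. The state has arbitrary, possibly infinite, dimension. In higher dimension, singular controls may in general saturate and switching times may accumulate \cite{BC,ZB}. Our main result, Theorem \ref{main}, is that this does not happen here. Under the monotonicity and convexity Hypotheses \ref{H1} and \ref{H2}, every optimal control has at most three arcs, whatever the mixture, the initial state and the horizon. These hypotheses cover the laws of both models treated in \cite{K19}, though not the whole scalar class considered there. Our second result, Theorem \ref{clean}, needs only Hypothesis \ref{H1} and at least two distinct rates. It gives uniqueness of the optimal control for an initially clean membrane, with explicit formulas for the critical horizon and the long-run production rate.

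The starting point is to use the cumulated backwash as a clock. The total deposit then becomes a convolution with a completely monotone kernel, as does the price impact in models of optimal trading \cite{GSS}. For a quadratic cost and a zero initial state, Alfonsi and Schied \cite{AS} proved that the optimal trade consists of two end impulses and a continuous density. Abi Jaber \emph{et al.} \cite{AJ} obtained uniqueness for nonlinear impact under an operator monotonicity condition. These results do not apply here: the final value of our clock is unknown, the physical time is a nonlinear functional of the path, and the sign constraint on the deposit rate can be active. The key step of our analysis, Proposition \ref{key}, determines the sign of the second derivative of the switching function from the whole future of the extremal. For the clean membrane we borrow the rearrangement method of Alberti and Bellettini \cite{AB}, and the classical comparison of two minimizers with their maximum and minimum (see \emph{e.g.} \cite{PSV}).

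The contents are as follows.
\begin{itemize}
\item Section \ref{s2} introduces the model, a memory kernel attached to the mixture, and the necessary conditions.
\item Section \ref{s3} analyzes singular arcs and proves the three-arc structure.
\item Section \ref{s4} solves the problem for an initially clean membrane.
\item Section \ref{s5} gives an explicit synthesis for a cake combined with irreversible fouling. It also reduces the two models of \cite{K19}, with any mixture and initial state, to a one-parameter family of convex programs.
\end{itemize}

\section{Model description and preliminary results}\label{s2}

Consider first finitely many foulants. Let $m_i$ be the deposited mass of foulant $i$, weighted by its specific resistance, and let $m=\sum_i m_i$. We assume that
\[
\dot m_i=\rho_i f_1(m)\ \text{ during filtration},\qquad
\dot m_i=-a_i h(m)m_i\ \text{ during backwash},
\]
where the proportions $\rho_i>0$ sum to one and the rates $a_i\ge0$ are distinct. With one foulant this is the model of \cite{K19}, with $f_2(m)=a_1mh(m)$. Put $\rho=\sum_i\rho_i\delta_{a_i}$ and $x(a_i)=m_i/\rho_i$.

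More generally, let $\rho$ be a compactly supported probability measure on $[0,+\infty)$, and write $\av z=\int z(a)\rho(da)$. The arithmetic and harmonic means of the rates are
\[
\bar a:=\av a,\qquad \ua:=\av{1/a}^{-1},
\]
with $\ua=0$ if $\av{1/a}=+\infty$. We always suppose $\bar a>0$. The state $x(t)\in L^2(\rho)$ is a function of $a$ and satisfies
\begin{equation}\label{dyn}
\dot x=\frac{1+u}2f_1(m)-\frac{1-u}2h(m)\,a\,x,\qquad m:=\av x,\qquad x(0)=x_0\ge0 .
\end{equation}
The value $u=1$ means filtration and $u=-1$ means backwash. As in \cite{K19}, we admit all measurable controls with values in $[-1,1]$, identified when they agree a.e. The flux is $g(m)$, and we study
\[
J^*(T):=\sup_u J_T(u),\qquad J_T(u):=\int_0^Tu(t)g(m(t))\,dt .
\]

\begin{hypo}\label{H1}
The functions $f_1,g,h$ are positive and $C^2$ on $[0,+\infty)$. Moreover,
\begin{enumerate}
\item[i.] $g'<0$ and $g(m)\to0$ as $m\to+\infty$,
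\item[ii.] $f_1$ and $g/f_1$ are nonincreasing.
\end{enumerate}
\end{hypo}

The ratio $g/f_1$ is the volume of filtrate obtained per unit of deposit. It is constant when the deposit is proportional to the filtered volume. Hypothesis \ref{H1} is in force throughout the paper.

We define the cumulated deposit and the cumulated backwash by
\[
V(t):=\int_0^t\frac{1+u}2f_1(m)\,dt',\qquad w(t):=\int_0^t\frac{1-u}2h(m)\,dt' .
\]
Then $\dot x=\dot V-ax\,\dot w$, so that for $t_0\le t$,
\begin{equation}\label{voc}
x(t)=e^{-a(w(t)-w(t_0))}x(t_0)+\int_{t_0}^te^{-a(w(t)-w(t'))}\,dV(t').
\end{equation}

\begin{lemma}\label{exist}
Solutions of \eqref{dyn} are global and nonnegative. An optimal control exists for every $T$, and $J^*$ is continuous and strictly increasing.
\end{lemma}

\begin{proof}
Formula \eqref{voc} gives $0\le x(t)\le x_0+tf_1(0)$. Let $u_j\to u$ weakly-$*$. The functions $m_j$ are equi-Lipschitz, so a subsequence converges uniformly. Then $\dot V_j$ and $\dot w_j$ converge weakly-$*$, $w_j$ converges uniformly, and we can pass to the limit in \eqref{voc} and in $J_T$. Thus $J_T$ is weakly-$*$ continuous and attains its maximum. Truncating a control, or extending it by $u=1$, shows that $0<J^*(T')-J^*(T)\le g(0)(T'-T)$ for $T<T'$.
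\end{proof}

Given a horizon $T\ge0$ and a control $u$, let $W:=w(T)$ and let $\mu$ be the image of $dV$ under $w$. We call \emph{profile} of $(T,u)$ the right-continuous function
\[
y(s):=y_0(s)+\int_{[0,s]}G(s-r)\,\mu(dr),\quad s\in[0,W],
\qquad G(s):=\av{e^{-as}},\quad y_0(s):=\av{e^{-as}x_0}.
\]
By \eqref{voc}, on the time interval $\{w=s\}$ the function $m$ increases from $y(s-)$ to $y(s)$, where $y(0-):=m(0)$. This interval is a single point except for countably many $s$. Hence $y(W)=m(T)$, and $m(t)=y(w(t))$ for $dw$-a.e. $t$.

\begin{lemma}\label{bij}
The map $(T,u)\mapsto(W,\mu)$ is a bijection onto the pairs formed by a number $W\ge0$ and a finite nonnegative measure on $[0,W]$.
\end{lemma}

\begin{proof}
The curve $t\mapsto(w(t),V(t))$ starts at the origin and is the graph of $s\mapsto\mu([0,s])$, completed by vertical segments at the atoms. Every pair $(W,\mu)$ defines one such curve, which we parametrize by $w+V$. Formula \eqref{voc} does not depend on the parametrization, and gives $x$ and $m$ along the curve. The physical time must satisfy
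\begin{equation}\label{time}
dt=\frac{dV}{f_1(m)}+\frac{dw}{h(m)} .
\end{equation}
This is a bi-Lipschitz change of parameter. After making it, $u=\dot V/f_1(m)-\dot w/h(m)$ is admissible and is the only control that produces the curve.
\end{proof}

We next attach a kernel to the mixture. On the subspace of $L^2(\rho)$ of functions with zero mean, the operator $B\xi:=a\xi-\av{a\xi}$ is bounded, self-adjoint and nonnegative. Set
\[
\alpha:=a-\bar a,\qquad k(s):=\av{\alpha\,e^{-sB}\alpha},\quad s\ge0 .
\]
For every $z\in L^2(\rho)$ one has
\begin{equation}\label{proj}
az-\av{az}=B(z-\av z)+\av z\,\alpha .
\end{equation}
This is the projection method of statistical mechanics \cite{Z}. The next lemma is a form of the known duality between Stieltjes and complete Bernstein functions \cite{SSV}, and we include its short proof.

\begin{lemma}\label{kernel}
One has $k\ge0$, $k'\le0$ and $\int_0^\infty k=\bar a-\ua$. If $\rho$ is not a Dirac mass, then $k>0$ everywhere.
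\end{lemma}

\begin{proof}
With $\xi_s=e^{-sB/2}\alpha$ we have $k(s)=\av{\xi_s^2}$ and $k'(s)=-\av{a\xi_s^2}$. This gives the signs, since $\xi_s\ne0$ when $\alpha\neq0$. For $z>0$, let $c_z=\av{1/(z+a)}^{-1}$ and $\xi=1-c_z/(z+a)$. Then $\av\xi=0$ and $(z+a)\xi=z+a-c_z$, so $(z+B)\xi=\alpha$. Therefore
\[
\int_0^\infty e^{-zs}k(s)\,ds=\av{\alpha\xi}=\av{(z+a)\xi}=z+\bar a-c_z ,
\]
and we let $z\downarrow0$.
\end{proof}

For a number $\eta>0$, which will be the price of time, define
\[
\pi(m):=\frac{g(m)-\eta}{f_1(m)},\qquad \ell(m):=\frac{g(m)+\eta}{h(m)}>0 .
\]
Both terms of $\pi'=(g/f_1)'-\eta(1/f_1)'$ are nonpositive, and they cannot vanish together because $g'<0$. Thus $\pi'<0$. We shall also use, for $n\ge0$, the identity
\begin{equation}\label{gamma}
\ell-n\pi=\frac{nh+f_1}{f_1h}\,\big(\eta-\gamma(m,n)\big),\qquad
\gamma(m,n):=g(m)\,\frac{nh(m)-f_1(m)}{nh(m)+f_1(m)} .
\end{equation}

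We now state the Maximum Principle \cite{P}, writing the adjoint vector as $-p$. The Hamiltonian is $H=\frac{1+u}2H_++\frac{1-u}2H_-$, where
\[
H_+:=g(m)-f_1(m)P,\qquad H_-:=-g(m)+h(m)\av{apx},\qquad P:=\av p .
\]
An \emph{extremal} is a solution of \eqref{dyn} and of
\[
\dot p=\frac{1+u}2\big(g'-f_1'P\big)+\frac{1-u}2\big(-g'+h'\av{apx}+h\,a\,p\big),\qquad p(T)=0,
\]
along which $u$ maximizes $H$ a.e. Optimal controls are extremal. The dimension plays no role in this: the terminal state is free, and the derivative of $J_T$ with respect to $u$ is $(H_+-H_-)/2$. As usual for an autonomous problem, $\max(H_+,H_-)$ is constant along an extremal. Its value is
\[
\eta=g(M),\qquad M:=m(T).
\]
With this $\eta$, put
\[
\sigma:=\frac{\eta-H_+}{f_1}=P-\pi(m),\qquad \tau:=\frac{\eta-H_-}{h}=\ell(m)-\av{apx}.
\]
Then $\min(\sigma,\tau)=0$, and $\sigma\dot V=\tau\dot w=0$ a.e. We may therefore replace $P$ by $\pi$ and $\av{apx}$ by $\ell$ in the adjoint equation, which becomes
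\begin{equation}\label{adj}
\dot p=\pi'(m)\,\dot V+\big(ap-\ell'(m)\big)\,\dot w,\qquad p(T)=0 .
\end{equation}
We take $\phi:=\tau-\sigma$ as \emph{switching function}, so that $\tau=\max(\phi,0)$ and $\sigma=\max(-\phi,0)$. One has $u=1$ where $\phi>0$, $u=-1$ where $\phi<0$, and $\phi(T)=\ell(M)>0$. A \emph{singular arc} is a nontrivial interval on which $\phi=0$.

\section{Singular arc and structure of the optimal controls}\label{s3}

In this section we fix an extremal, with any initial state. We write $n:=\av{ax}$ and
\[
Q:=\av{ap}-\ell'(m),\qquad \Delta:=Q+\pi'(m)\,n .
\]

\begin{lemma}\label{der}
Almost everywhere,
\begin{equation}\label{dphi}
\dot\phi=-\Delta\,(\dot V+\dot w),\qquad \dot\Delta=N\dot w-C\dot V,
\end{equation}
where $C$ and $N$ are the continuous functions
\begin{align*}
C&:=\ell''-\pi''n-2\bar a\pi',\\
N&:=\av{a^2p}-\bar a\ell'+(\ell''-\pi''n)\,n-\pi'\av{a^2x}.
\end{align*}
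\end{lemma}

\begin{proof}
From \eqref{dyn} and \eqref{adj} we get
\[
\dot m=\dot V-n\dot w,\qquad \dot n=\bar a\dot V-\av{a^2x}\dot w,\qquad \dot P=\pi'\dot V+Q\dot w,
\]
\[
\tfrac{d}{dt}\av{apx}=\big(\pi'n+\av{ap}\big)\dot V-\ell'n\,\dot w,\qquad
\tfrac{d}{dt}\av{ap}=\bar a\pi'\dot V+\big(\av{a^2p}-\bar a\ell'\big)\dot w .
\]
Hence $\dot\sigma=\Delta\dot w$ and $\dot\tau=-\Delta\dot V$. The second formula follows from
$\dot\Delta=\frac d{dt}\av{ap}+(\pi''n-\ell'')\dot m+\pi'\dot n$.
\end{proof}

We now add a convexity assumption.

\begin{hypo}\label{H2}
The functions $1/f_1$, $1/h$ and $g/h$ are convex, and $g/f_1$ is concave.
\end{hypo}

Hypotheses \ref{H1} and \ref{H2} hold when $f_1=bg$, when $h=1$ or $h=g$, and when $g(m)=(R+m)^{-\nu}$ or $g(m)=e^{-m}$, with $b,R>0$ and $\nu\ge1$. For $\nu=1$, the choice $h=1$ gives the laws of Benyahia \emph{et al.} \cite{B13} and $h=g$ gives those of Cogan and Chellam \cite{C14}, in the form used in \cite{K19}.

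Under Hypothesis \ref{H2}, $\pi$ is concave and $\ell$ is convex, so $C>0$. The sign of $N$ is the real difficulty. With one foulant, the relation $\tau=0$ expresses $p$ in terms of the state and $\eta$. With many foulants, even the three relations $\sigma=\tau=\Delta=0$ in general leave $\av{a^2p}$ undetermined. We shall bound this term by using the future of the extremal.

\begin{prop}\label{key}
Assume Hypotheses \ref{H1} and \ref{H2}. Let $t_*$ be such that
\[
\phi(t_*)\le0,\qquad \Delta(t_*)=0,\qquad \phi(t)\ge\phi(t_*)\ \text{ for all }t\in[t_*,T].
\]
Then $N(t_*)>0$.
\end{prop}

\begin{proof}
A star denotes a value at $t_*$. Put $s(t)=w(t)-w_*$ and $s_T=s(T)$. Since $\Delta_*=0$, we have $Q_*=-\pi'(m_*)n_*\ge0$.

We first bound $P$ after $t_*$. By \eqref{voc} and the inequality $e^{-as}\ge1-as$, one has $m(t)\ge m_*-n_*s(t)$ for $t\ge t_*$. The assumption on $\phi$ gives $\sigma(t)\le\sigma_*$. As $\pi$ is concave and decreasing,
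\begin{equation}\label{tangent}
P(t)-P_*\le\pi(m(t))-\pi(m_*)\le\pi'(m_*)\big(m(t)-m_*\big)\le Q_*\,s(t),\qquad t\in[t_*,T].
\end{equation}
In particular, $P_*+Q_*s_T\ge P(T)=0$.

Next, we recover the whole adjoint vector from its mean. By \eqref{adj} and \eqref{proj}, the function $\xi=p-P$ satisfies $\dot\xi=(B\xi+P\alpha)\dot w$ and $\xi(T)=0$. Therefore
\[
\xi_*=-\int_{t_*}^Te^{-s(t)B}\alpha\;P(t)\,\dot w(t)\,dt .
\]
Using \eqref{proj} again, with $\av\alpha=0$ and $k'(s)=-\av{\alpha Be^{-sB}\alpha}$, we obtain
\[
\av{\alpha\,a\,p_*}=\av{\alpha(B\xi_*+P_*\alpha)}=k(0)P_*+\int_{t_*}^Tk'(s(t))\,P(t)\,\dot w(t)\,dt .
\]
Since $k'\le0$, inequality \eqref{tangent} and Lemma \ref{kernel} give
\begin{align*}
\av{\alpha\,a\,p_*}&\ge k(0)P_*+\int_0^{s_T}k'(s)\,(P_*+Q_*s)\,ds\\
&=k(s_T)\,(P_*+Q_*s_T)-Q_*\int_0^{s_T}k(s)\,ds\ \ge\ -\bar a\,Q_* .
\end{align*}
Consequently $\av{a^2p_*}-\bar a\ell'(m_*)=\av{\alpha\,a\,p_*}+\bar aQ_*\ge0$, and so $N_*\ge-\pi'(m_*)\av{a^2x_*}$.

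Finally, $\phi_*\le0$ means $\tau_*=0$, that is $\av{ap_*x_*}=\ell(m_*)>0$. Thus $ax_*\ne0$ in $L^2(\rho)$, and $\av{a^2x_*}>0$.
\end{proof}

The switching curve of \cite{K19} will be replaced by the surface
\[
\mathcal S:=\Big\{(t,x)\ \Big|\ \gamma(m,n)>0,\quad T-t=\int_m^{g^{-1}(\gamma(m,n))}\frac{dc}{f_1(c)}\Big\},
\]
which involves the state only through $m=\av x$ and $n=\av{ax}$. We can now prove the main result.

\begin{theorem}\label{main}
Assume Hypotheses \ref{H1} and \ref{H2}, and let $x_0\ge0$ and $T>0$ be arbitrary. Every extremal control, and in particular every optimal control, either equals $1$ on $[0,T]$ or has the following properties for some $0\le t_1\le t_2<T$.
\begin{enumerate}
\item[(i)] It is constant and equal to $1$ or $-1$ on $[0,t_1)$, singular on $(t_1,t_2)$, and equal to $1$ on $(t_2,T]$.
\item[(ii)] If $t_1<t_2$, the singular control is the continuous function
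\begin{equation}\label{using}
u=\frac{hN-f_1C}{hN+f_1C},
\end{equation}
which lies in the open interval $(-1,1)$ on all of $[t_1,t_2]$.
\item[(iii)] The point $(t_2,x(t_2))$ belongs to $\mathcal S$. If $t_1<t_2$, then $m(t_2)$ is the only root in $(0,M)$ of
\begin{equation}\label{exit}
\bar a\pi^2-\ell'\pi+\pi'\ell=0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Near a point of $(0,T)$ where $\phi>0$, one has $u=1$ and $\phi$ is $C^2$. If $\dot\phi=0$ there, then \eqref{dphi} gives $\ddot\phi=Cf_1^2>0$. So $\phi$ has no positive local maximum in $(0,T)$, and the closed set $I=\{\phi\le0\}$ is an interval. If it is empty, then $u=1$. Otherwise $I=[t_0,t_2]$, with $t_2<T$ and $\phi(t_2)=0$.

We claim that $\phi$ is nondecreasing on $I$. Suppose that $\phi(t'')<\phi(t')$ for some $t'<t''$ in $I$. The minimum of $\phi$ on $[t',T]$ is then negative and is attained at an interior point $t_*$. Near $t_*$ one has $u=-1$, so \eqref{dphi} gives $\Delta(t_*)=0$ and $\ddot\phi(t_*)=-Nh^2$. By Proposition \ref{key} this is negative, which is impossible at a minimum.

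It follows that $\{\phi=0\}$ is an interval $[t_1,t_2]$. On $[0,t_1)$ the continuous function $\phi$ has a constant sign, and (i) is proved.

If $t_1<t_2$, then $\Delta=0$ on $[t_1,t_2]$ by \eqref{dphi}, and hence $N\dot w=C\dot V$ a.e. there. Proposition \ref{key} applies at every point of $[t_1,t_2]$, so $N>0$. Since $C>0$ too, we obtain (ii).

On $[t_2,T]$, equation \eqref{adj} reads $\dot p=\frac d{dt}\pi(m)$, and $p(T)=0=\pi(M)$. Thus $p=\pi(m)$ for all $a$. The condition $\tau(t_2)=0$ becomes $\ell=n\pi$, which by \eqref{gamma} is $\gamma(m,n)=g(M)$. Integrating $\dot m=f_1(m)$ shows that $(t_2,x(t_2))\in\mathcal S$. Note that $n(t_2)>0$, so $0<m(t_2)<M$. If $t_1<t_2$, we also have $\Delta(t_2)=\bar a\pi-\ell'+\pi'n=0$, and eliminating $n$ gives \eqref{exit}. The derivative of its left-hand side is $2\bar a\pi\pi'-\ell''\pi+\pi''\ell$, which is negative on $(0,M)$.
\end{proof}

\section{Full solution for an initially clean membrane}\label{s4}

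Optimal controls need not be unique, as the dispersal curve of \cite{K19} shows. We now prove uniqueness for the initial state of greatest practical interest. In this section $x_0=0$ and $\rho$ is not a Dirac mass. Hypothesis \ref{H2} is not assumed unless stated.

For $b\ge0$, let
\[
\Gamma(b):=\sup_{m\ge0}\gamma(m,bm).
\]
Since $|\gamma|\le g$, $\gamma<g$ and $g\to0$, we have $0\le\Gamma(b)<g(0)$, and the supremum is attained when it is positive. Moreover, $\Gamma$ is nondecreasing and $\Gamma(0)=0$.

\subsection{Reduction to an optimal profile}

Fix $\eta\in(0,g(0))$ and $M=g^{-1}(\eta)$. We first maximize $J_T(u)-\eta T$ over both $T$ and $u$.

Let $\mathcal Y$ be the set of measurable functions $y:\Rset\to[0,M]$ that equal $0$ near $-\infty$ and $M$ near $+\infty$. Put $\Phi(c):=\ell(c)-\bar ac\pi(c)$ for $0<c<M$, and $\Phi(0)=\Phi(M):=0$. Since $\ell>0$, the function $\Phi$ is lower semicontinuous. Define on $\mathcal Y$
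\[
E(y):=\int_\Rset\Phi(y(s))\,ds+\iint_{r<s}k(s-r)\,\pi(y(s))\,y(r)\,dr\,ds .
\]
Both integrands have bounded support, and $E$ is invariant under translations. We call \emph{front} of width $W\ge0$ a nondecreasing right-continuous $y\in\mathcal Y$ with $y=0$ on $(-\infty,0)$, $0<y<M$ on $(0,W)$ and $y=M$ on $[W,+\infty)$. Every nondecreasing element of $\mathcal Y$ agrees a.e. with a translate of a front.

\begin{lemma}\label{red}
\begin{enumerate}
\item[(i)] Let $y$ be the profile of $(T,u)$. Let $\hat y\in\mathcal Y$ be equal to $\min(y,M)$ on $[0,W]$, to $0$ on the left and to $M$ on the right. Then
\begin{equation}\label{upper}
J_T(u)-\eta T\le\int_0^M\pi(c)\,dc-E(\hat y).
\end{equation}
Equality implies that $m(T)=M$ and that $0<y<M$ a.e. on $[0,W]$.
\item[(ii)] The restriction to $[0,W]$ of a front of width $W$ is the profile of exactly one pair $(T,u)$. For this pair, $m$ is nondecreasing and \eqref{upper} is an equality.
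\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{proj}, the function $\zeta=x-m$ satisfies $\dot\zeta=-(B\zeta+m\alpha)\dot w$ and $\zeta(0)=0$. Writing $(k*y)(s)=\int_0^sk(s-r)y(r)\,dr$, we get $n=\bar am+\av{\alpha\zeta}=\bar am-(k*y)(w)$. As $\dot V=\dot m+n\dot w$, this gives
\begin{equation}\label{volt}
\mu([0,s])=y(s)+\int_0^s(\bar ay-k*y)\,dr,\qquad s\in[0,W].
\end{equation}

(i) We have $J_T(u)-\eta T=\int_0^T\pi(m)\,dV-\int_0^W\ell(y)\,ds$. With $\pi^+=\max(\pi,0)$,
\begin{align*}
\int_0^T\pi(m)\,dV\le\int_0^T\pi^+(m)\,dV
&=\int_0^{m(T)}\pi^+\,dc+\int_0^W\pi^+(y)\,(\bar ay-k*y)\,ds\\
&\le\int_0^M\pi\,dc+\int_0^W\pi(\hat y)\,(\bar a\hat y-k*\hat y)\,ds .
\end{align*}
Together with $\ell(y)\ge\ell(\hat y)\mathbf 1_{\{0<\hat y<M\}}$, this proves \eqref{upper}. Equality in the first inequality forces $\dot V=0$ a.e. on $\{m>M\}$, so that $m\le M$. Equality in the second forces $m(T)\ge M$. Equality in the bound on $\ell$ forces $0<y<M$ a.e.

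(ii) For a front, $k*y\le\bar ay$ by Lemma \ref{kernel}, so \eqref{volt} defines a nonnegative measure $\mu$. The pair $(T,u)$ given by Lemma \ref{bij} is the only candidate. Its profile solves the same linear Volterra equation \eqref{volt}, hence equals $y$ by Gronwall's lemma. Since $m$ increases from $y(s-)$ to $y(s)$ on each set $\{w=s\}$, it is nondecreasing, with $m(T)=M$. All the inequalities in (i) are then equalities.
\end{proof}

\begin{prop}\label{front}
\begin{enumerate}
\item[(i)] The infimum of $E$ over $\mathcal Y$ equals its infimum over fronts.
\item[(ii)] Up to translations and null sets, $E$ has at most one minimizer, and a minimizer is a front.
\item[(iii)] A minimizer exists if $\eta>\Gamma(\ua)$. None exists if $\eta=\Gamma(\ua)$.
\item[(iv)] The front of width zero is a minimizer if and only if $\eta\ge\Gamma(\bar a)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Translate $y\in\mathcal Y$ so that it vanishes on $(-\infty,0)$. For $0<c<M$, let $A_c=\{s\ge0: y(s)\le c\}$ and let $\omega(c)=|A_c|$ be its measure. Write
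\[
\pi(y)=\int_0^M\mathbf 1_{\{y\le c\}}|\pi'(c)|\,dc,\qquad y=\int_0^M\mathbf 1_{\{y>c'\}}\,dc' .
\]
For every $z>0$ we obtain
\begin{align}
\int_\Rset\pi(y(s))\,y(s-z)\,ds
&=\iint|\pi'(c)|\,\big|A_c\setminus\big([0,z)\cup(A_{c'}+z)\big)\big|\,dc\,dc'\notag\\
&\ge\iint|\pi'(c)|\,\big(\omega(c)-\omega(c')-z\big)^+dc\,dc',\label{rearr}
\end{align}
with equality when $y$ is nondecreasing. Take $L$ such that $y=M$ beyond $L$. The nondecreasing rearrangement of $y$ on $[0,L]$ preserves $\omega$ and $\int\Phi(y)$. Multiplying \eqref{rearr} by $k(z)$ and integrating, we see that it does not increase $E$.

(ii) For $y_1,y_2\in\mathcal Y$, let $Z$ be the set of pairs $r<s$ at which $y_1-y_2$ takes strictly opposite signs. Comparing the integrands pointwise gives
\begin{multline*}
E(y_1)+E(y_2)-E(\max(y_1,y_2))-E(\min(y_1,y_2))\\
=\iint_Zk(s-r)\,|\pi(y_1(s))-\pi(y_2(s))|\;|y_1(r)-y_2(r)|\,dr\,ds .
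\end{multline*}
Recall that $k>0$ and $\pi'<0$. If $y_1$ and $y_2$ are minimizers, $Z$ is therefore null, so $y_1\le y_2$ a.e. or $y_1\ge y_2$ a.e.

Apply this to a minimizer $y$ and its translate $y(\cdot+z)$, with $z>0$. Since $\int(y(\cdot+z)-y)=Mz>0$, we get $y(\cdot+z)\ge y$ a.e. So $y$ agrees a.e. with a nondecreasing function. Given two minimizers, the same formula allows us to translate one of them so that $\int(y_1-y_2)=0$. Being ordered, they then coincide a.e.

(iii) Let $\underline\Phi(c):=\ell(c)-\ua c\pi(c)$ on $[0,M]$. By Lemma \ref{kernel}, a front of width $W$ satisfies
\begin{equation}\label{split}
E(y)=\int_0^W\underline\Phi(y)\,ds-D(y),\qquad
D(y):=\iint_{r<s}k(s-r)\,\pi(y(s))\,\big(y(s)-y(r)\big)\,dr\,ds .
\end{equation}
The integrand of $D$ vanishes unless $s\in[0,W]$, and $\int(y(s)-y(s-z))\,ds=Mz$. Hence
\[
D(y)\le\pi(0)M\int_0^\infty k(z)\min(z,W)\,dz=o(W)\quad\text{as }W\to+\infty .
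\]
If $\eta>\Gamma(\ua)$, then $\min\underline\Phi>0$ by \eqref{gamma}, so a minimizing sequence of fronts has bounded widths. By Helly's theorem a subsequence converges pointwise to an element of $\mathcal Y$. Fatou's lemma shows that this element is a minimizer.

If $\eta=\Gamma(\ua)$, then by \eqref{gamma} there is $\bar c\in(0,M)$ with $\underline\Phi(\bar c)=0$. Take any front, and translate it so that $y\le\bar c$ on $(-\infty,0)$ and $y\ge\bar c$ on $(0,+\infty)$. Let $\tilde y$ be equal to $y$ on $(-\infty,0)$, to $\bar c$ on $[0,1]$, and to $y(\cdot-1)$ on $(1,+\infty)$. Inserting this plateau does not change the term in $\underline\Phi$ of \eqref{split}.

Write $y=y_-+y_+$, with $y_-=\min(y,\bar c)$, and split the factor $y(s)-y(r)$ accordingly, so that $D=D_-+D_+$. The integrand of $D_+$ is only translated by the insertion, so $D_+$ is unchanged. In $D_-$, the function $y_-$ is unchanged and $\pi(\tilde y(s))\ge\pi(y(s))$. Since $\int(y-\tilde y)=M-\bar c>0$, this inequality is strict on a set of $s>0$ of positive measure. For these $s$ one has $y_-(s)-y_-(r)=\bar c$ when $r$ is near $-\infty$. So $D_-$ increases strictly, and $E(\tilde y)<E(y)$. By (ii), there is no minimizer.

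(iv) The front of width zero has $E=0$. By \eqref{gamma}, and because $\gamma<g\le\eta$ on $[M,+\infty)$, the condition $\eta\ge\Gamma(\bar a)$ is equivalent to $\Phi\ge0$. In that case $E\ge0$. If instead $\Phi(c)<0$ for some $c$, the front equal to $c$ on $[0,W)$ has $E=W\Phi(c)+O(W^2)<0$ for small $W$.
\end{proof}

\begin{remark}
By \eqref{rearr}, the energy of a front is
\[
\int_{(0,M)}\Phi\,d\omega+\iint|\pi'(c)|\,K\big(\omega(c)-\omega(c')\big)\,dc\,dc',\qquad K(v):=\int_0^\infty k(z)(v-z)^+dz .
\]
This is a convex functional of the nondecreasing function $\omega$, which is the cumulated backwash as a function of the fouling level. As in \cite{AB}, passing to the inverse function thus gives a convex program, even though the laws need not be convex.
\end{remark}

\subsection{Return to a fixed horizon}

Define the critical horizon by
\[
T_c:=\int_0^{g^{-1}(\Gamma(\bar a))}\frac{dc}{f_1(c)}\quad\text{if }\Gamma(\bar a)>0,\qquad T_c:=+\infty\quad\text{otherwise}.
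\]

\begin{theorem}\label{clean}
Assume Hypothesis \ref{H1}. Suppose that $x_0=0$ and that $\rho$ is not a Dirac mass.
\begin{enumerate}
\item[(i)] For every $T>0$ the optimal control is unique, and $m$ is nondecreasing along the optimal trajectory.
\item[(ii)] The function $J^*$ is strictly concave and $C^1$ on $(0,+\infty)$. Its derivative is the optimal terminal flux $g(m(T))$, and $J^*(T)/T\to\Gamma(\ua)$ as $T\to+\infty$.
\item[(iii)] The optimal control is $u=1$ if and only if $T\le T_c$.
\item[(iv)] If Hypothesis \ref{H2} also holds and $T>T_c$, the optimal control consists of a filtration arc, a singular arc and a filtration arc, all of positive length. With $\eta=g(m(T))$, the singular arc begins when $m$ reaches the only positive root of
\begin{equation}\label{entry}
\ell(c)-c\,\ell'(c)+\bar a\,c^2\pi'(c)=0,
\end{equation}
and $m$ equals the root of \eqref{exit} when it ends.
\end{enumerate}
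\end{theorem}

\begin{proof}
By Lemma \ref{red} and Proposition \ref{front}(i), for every $\eta\in(0,g(0))$,
\[
\sup_{T,u}\big(J_T(u)-\eta T\big)=\int_0^M\pi\,dc-\inf_{\mathcal Y}E .
\]
By the equality case of Lemma \ref{red} and Proposition \ref{front}(ii), a pair $(T,u)$ attains this supremum exactly when its profile is the restriction of a minimizing front to $[0,W]$, where $W$ is the width of the front. So for $\eta\in(\Gamma(\ua),g(0))$ there is a unique maximizing pair $(T_\eta,u_\eta)$. Along it, $m$ is nondecreasing and $g(m(T_\eta))=\eta$.

Optimal controls exist for all horizons. Hence $T_\eta$ is the only maximizer of $J^*(T)-\eta T$, and $u_\eta$ is the only optimal control for the horizon $T_\eta$. We show that every horizon is obtained in this way.

Adding the optimality inequalities for $\eta$ and $\eta'$ gives $(\eta-\eta')(T_\eta-T_{\eta'})\le0$, so $T_\eta$ is nonincreasing in $\eta$. Since $J^*$ is continuous, any finite limit of $T_\eta$ as $\eta\to\eta_0$ maximizes $J^*(T)-\eta_0T$. This has three consequences.
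\begin{itemize}
\item The map $\eta\mapsto T_\eta$ is continuous, by uniqueness of the maximizer.
\item It tends to $0$ as $\eta\uparrow g(0)$, because $J^*(T)<g(0)T$ for $T>0$.
\item It tends to $+\infty$ as $\eta\downarrow\Gamma(\ua)$, because $J^*(T)-\Gamma(\ua)T$ has no maximizer. This follows from Proposition \ref{front}(iii) if $\Gamma(\ua)>0$, and from the strict monotonicity of $J^*$ if $\Gamma(\ua)=0$.
\end{itemize}
Thus the map is onto $(0,+\infty)$, which proves (i).

The map is also injective, since $\eta$ is the terminal flux of the unique optimal trajectory. So the graph of $J^*$ has at each $T>0$ a supporting line from above, whose slope is continuous in $T$ and decreases strictly to $\Gamma(\ua)$. This proves (ii).

The control $u_\eta$ equals $1$ exactly when its front has width zero, that is when $\eta\ge\Gamma(\bar a)$. This always holds if $\Gamma(\bar a)=0$. Otherwise, Proposition \ref{front}(iii)--(iv) gives $\Gamma(\bar a)>\Gamma(\ua)$, and $T_\eta=T_c$ for $\eta=\Gamma(\bar a)$. This proves (iii).

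For (iv), apply Theorem \ref{main}. Since $x_0=0$, one has $\tau(0)=\ell(0)>0$, so the control starts with a filtration arc. As it is not identically $1$, it has a singular arc. At $t_1$ the state is a constant $c>0$, so $n=\bar ac$. The conditions $\tau=\Delta=0$ read $c\av{ap}=\ell$ and $\av{ap}=\ell'-\bar ac\pi'$, which gives \eqref{entry}. The derivative of its left-hand side is $-c\ell''+2\bar ac\pi'+\bar ac^2\pi''<0$, so the root is unique.
\end{proof}

\section{Two case studies}\label{s5}

\subsection{A removable cake with irreversible fouling}

Assume Hypotheses \ref{H1} and \ref{H2}, and let $\rho=\theta\delta_0+(1-\theta)\delta_{a_1}$, with $0<\theta<1$ and $a_1>0$. Then $\bar a=(1-\theta)a_1$ and $\ua=0$. Let $x_1$ and $p_1$ be the components of $x$ and $p$ at $a_1$. We have $n=\bar ax_1$, and $(m,n)$ are coordinates on the state space.

On a singular arc, $\tau=\Delta=0$ gives $np_1=\ell$ and $\bar ap_1=\ell'-\pi'n$. The arc therefore lies on the curve
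\[
\psi_\eta(m,n):=\bar a\,\ell(m)-\ell'(m)\,n+\pi'(m)\,n^2=0 .
\]
This quadratic equation has exactly one positive root $n$ for each $m$. Along any trajectory, $\dot n=\bar a\dot V-a_1n\dot w$, and we find
\[
\dot\psi_\eta=n\Big[\big(nC+\theta a_1(\ell'-2\pi'n)\big)\dot w-C\dot V\Big].
\]
On the curve, $\ell'-2\pi'n=\bar a\ell/n-\pi'n>0$. So filtration crosses the curve only towards $\psi_\eta<0$, backwash only towards $\psi_\eta>0$, and a bang arc meets it at most once. Staying on the curve requires
\begin{equation}\label{ratio}
\frac{dV}{dw}=\frac{(1+u)f_1}{(1-u)h}=n+\frac{\theta a_1(\ell'-2\pi'n)}{C},
\end{equation}
and $m$ then increases strictly.

By Theorem \ref{main}, an optimal control with a singular arc is thus determined, from any initial state, by the single number $\eta$:
\begin{enumerate}
\item apply $u=\operatorname{sign}\psi_\eta$ until the curve is reached;
\item apply the feedback \eqref{ratio} until $m$ reaches the root of \eqref{exit};
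\item filter until the flux equals $\eta$.
\end{enumerate}
The singular level of \cite{K19} is replaced by a curve that depends on the horizon through $\eta$.

For the Cogan--Chellam laws $g=h=1/(R+m)$, $f_1=bg$, the computation can be completed. One has $\eta=1/(R+M)$, $\pi=\eta(M-m)/b$ and $\ell=1+\eta(R+m)$. Put
\[
\varepsilon:=\frac b{\bar a},\qquad \kappa:=\frac{\theta b}{2(1-\theta)},\qquad
q_0:=\sqrt{\varepsilon(2R+M)},\qquad q_1:=\sqrt{2\varepsilon(R+M)} .
\]
Equation \eqref{ratio} becomes $dV/dw=a_1x_1+\kappa$, that is $dx_1/dw=\kappa$. In particular, the share of time spent in backwash decreases along the singular arc.

Let $x_0=0$ and $T>T_c$. Equations \eqref{entry} and \eqref{exit} give $m(t_1)=x_1(t_1)=q_0$ and $m(t_2)=M-q_1$. The relation $\ell=n\pi$ gives $x_1(t_2)=q_1-\varepsilon$, so $x_1(T)=2q_1-\varepsilon$. Using $M=\theta V(T)+(1-\theta)x_1(T)$ and $J^*=V(T)/b-W$, we obtain
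\[
W=\frac{q_1-q_0-\varepsilon}{\kappa},\qquad
J^*=\frac{M-(1-\theta)(4q_1-2q_0-3\varepsilon)}{b\,\theta}.
\]
By Theorem \ref{clean}(ii), the horizon is found by integrating $dT=(R+M)\,dJ^*$ from $T_c$. It follows that $J^*(T)\sim\sqrt{2T/(b\theta)}$ as $T\to+\infty$. Without backwash, the production is asymptotic to $\sqrt{2T/b}$.

\subsection{The Benyahia \emph{et al.} and Cogan--Chellam laws with any mixture}

Let $g=1/(R+m)$, $f_1=bg$, and $h=1$ or $h=g$. The mixture and the initial state are arbitrary. In the variables of Lemma \ref{bij}, formulas \eqref{voc} and \eqref{time} give the production and the duration as
\begin{align*}
\mathcal J(W,\mu)&=\frac1b\,\mu([0,W])-\int_0^W\frac gh(y)\,ds,\\
\mathcal T(W,\mu)&=\frac1b\int(R+y_0)\,d\mu+\frac1{2b}\iint G(|s-r|)\,\mu(dr)\,\mu(ds)+\int_0^W\frac{ds}{h(y)} .
\end{align*}

\begin{prop}
For fixed $W$, $\mathcal J$ is concave and $\mathcal T$ is strictly convex in $\mu$. One has
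\[
J^*(T)=\max\big\{\mathcal J(W,\mu)\ \big|\ W\ge0,\ \mu\ge0,\ \mathcal T(W,\mu)\le T\big\},
\]
and distinct optimal controls have distinct values of $W$.
\end{prop}

\begin{proof}
The profile $y$ is affine in $\mu$, and $g/h$ and $1/h$ are convex. For $a>0$ the function $e^{-a|s|}$ has a positive Fourier transform, so its quadratic form is positive on nonzero signed measures. The form is nonnegative for $a=0$. Since $\bar a>0$, the double integral is strictly convex. The formula for $J^*$ follows from Lemmas \ref{exist} and \ref{bij}. If two distinct optimal controls had the same $W$, the average of their measures would produce at least $J^*(T)$ in a time less than $T$. This contradicts Lemma \ref{exist}.
\end{proof}

For these two models, the global problem is therefore a search over one real parameter, with a convex program at each value. Dispersal can only come from a tie between different amounts of total backwash.

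\subsection{Discussion}

Theorem \ref{clean} shows why a scalar model is hard to calibrate on a mixed deposit. Whether to backwash at all is decided by the arithmetic mean $\bar a$, which gives most weight to the easily removed foulants. The sustainable production rate is decided by the harmonic mean $\ua$, which is dominated by the persistent ones. When $\Gamma(\bar a)>0$ one has $\Gamma(\ua)<\Gamma(\bar a)$, so no single rate reproduces both values.

Controls with values $\pm1$ are weakly-$*$ dense among admissible controls. By the proof of Lemma \ref{exist}, $J^*(T)$ is thus also the supremum over actual filtration and backwash sequences. In the situation of Theorem \ref{clean}(iv), no such sequence attains it, and the singular arc has to be approximated by short cycles. The optimal path from a clean membrane is a nondecreasing curve in the plane $(w,m)$. Both coordinates can be computed from the measured flux and the applied control, so following this curve requires no on-line measurement of the composition of the deposit.

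\section{Conclusion}

Under monotonicity and convexity conditions on the laws, the structure found in \cite{K19} for one foulant holds for any mixture with bounded first-order detachment rates, including an irreversible part. There is at most one backwash arc, and it can only occur at the start. There is at most one singular arc, and it never saturates. For a clean membrane and at least two distinct rates, monotonicity alone gives uniqueness and a nonincreasing flux.

The analysis relies on fixed deposition proportions and on a backwash law $h$ shared by all the foulants. It does not cover the conversion of reversible into irreversible deposit, or a fixed cost for each switch. Other open questions are the structure of optimal controls from a fouled state when Hypothesis \ref{H2} fails, and the geometry of the dispersal set in higher dimension.

\end{document}
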